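# Batched Coarse Ranking by Counting Wins

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse ranking asks for a partition of $n$ stochastic arms into ordered clusters of given sizes. Karpov and Zhang (NeurIPS 2020) proved that their algorithm SRank, run for $R$ rounds with $T$ pulls, errs with probability at most $2nR\exp(-T/(256\,n^{1/R}RH))$, where $H$ is the instance complexity. We give a short proof of this theorem for the same algorithm, with $8$ in place of $256$. Say that one arm beats another if its empirical mean is larger by more than a fixed margin. Whether the empirical gap of an arm exceeds the margin depends only on how many arms beat it and how many it beats. Correctness then follows by counting, and the only outside tool is Hoeffding's inequality. The same argument proves the fixed confidence theorem of Karpov and Zhang.

## 1 Introduction

This paper concerns *coarse ranking* in multi-armed bandits. There is a set $I=\{1,\dots,n\}$ of arms. Each pull of arm $i$ returns an independent sample from an unknown distribution on $[0,1]$ with mean $\theta_i$. A vector $\mathbf m$ of integers $0=m_0<m_1<\dots<m_k=n$ defines clusters $C_1^\star,\dots,C_k^\star$: when the arms are listed by decreasing mean, $C_j^\star$ occupies positions $m_{j-1}+1,\dots,m_j$. The learner must recover all the clusters. Finding the best arm, finding the best $m$ arms, and sorting are special cases.

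In the *batched* model the learner works in rounds, and commits to all pulls of a round before seeing any of their outcomes. This models experiments with slow feedback. Karpov and Zhang [8] gave two batched algorithms for coarse ranking. SRank is for the *fixed budget* case, where the number of pulls is prescribed. BRank is for the *fixed confidence* case, where the error probability is prescribed.

**Our Contributions.** We give a simpler analysis of both algorithms. Throughout, $k\ge2$ and arms in different clusters have different means. Otherwise the problem is trivial, or the complexity below is infinite and the bounds are vacuous. The following two definitions are equivalent to those of [8].

**Definition 1** (Mean Gap). *The gap of arm $i\in C_j^\star$ is $\Delta_i\triangleq\min_{\ell\notin C_j^\star}|\theta_\ell-\theta_i|$.*

**Definition 2** (Instance Complexity). *The complexity of $(I,\mathbf m)$ is $H\triangleq\sum_{i\in I}\Delta_i^{-2}$.*

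Every gap lies in $(0,1]$, so $H\ge n\ge 2$. We obtain two results.

1. We prove the main theorem of [8], the fixed budget guarantee for SRank (their Theorem 2), for all $\mathbf m$, $T$ and $R$, and with a better constant (Section 2).
2. We derive the fixed confidence guarantee for BRank (their Theorem 5) from the same lemma (Section 3).

The proof in [8] treats the unplaced arms as a new instance and compares its gaps with the original ones. It transfers the estimation error first to order statistics and then to gaps. It then passes from true gaps to empirical gaps and back, and excludes a misplacement by contradiction. Four orderings of the arms are tracked along the way.

We replace these steps by one observation about pairs of arms. If all differences of means are estimated with error less than $t$, then

$$\text{true lead}\ge 2t\quad\Longrightarrow\quad\text{empirical lead}>t\quad\Longrightarrow\quad\text{true lead}>0.$$

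Counting the arms on either side of a given arm turns this into

$$\text{true gap}\ge 2t\quad\Longrightarrow\quad\text{empirical gap}>t\quad\Longrightarrow\quad\text{correct cluster}.$$

We never need to show that an empirical gap or order statistic is close to a true one, and gaps of sub-instances do not appear.

**Related Work.** Adaptive coarse ranking was studied by Heckel et al. [5] and Katariya et al. [9]. The former use the same gaps, and a threshold rule of the form used in BRank. SRank descends from successive rejects [1] and from the successive accepts and rejects (SAR) algorithm of Bubeck, Wang and Viswanathan [3]. A batched version of SAR appears in [7]. We know of no proof of the SRank theorem other than that of [8]. Recent work gives sharper constants for best arm identification [10], and a general conversion of fixed confidence algorithms into fixed budget ones [2]. These results concern other algorithms.

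Several of our ingredients are known. We keep the outline of [3, 8]: define a good event, induct over the rounds, and note that enough arms with large gaps are still active. Separating safe from unsafe decisions by a single threshold occurs in the multi-bandit best arm proof of [3, Section 4]. The top-$m$ proof in that paper instead argues by cases on order statistics. Applying Hoeffding's inequality to differences of means is standard [1]. Deciding on an arm once it has beaten, or lost to, enough others is the rule of racing algorithms [6, 4]; see also [11, Appendix B.2]. Our contribution is to use this counting rule to analyze the largest-gap rule of SRank, with a margin that the algorithm does not know.

**Notations.** We write $\log$ for the base 2 logarithm. The symbols in Table 1 describe the current round of either algorithm.

| Symbol | Meaning |
|---|---|
| $A$ | the active (not yet placed) arms |
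| $C_j$ | the arms placed in cluster $j$ so far |
| $b_j$ | the remaining boundary $m_j-\lvert C_1\rvert-\dots-\lvert C_j\rvert$ |
| $x_i$ | the empirical mean of arm $i$ |
| $x_{[q]}$ | the $q$-th largest empirical mean in $A$, with $x_{[0]}=+\infty$ and $x_{[\lvert A\rvert+1]}=-\infty$ |
| $g_i$ | the empirical gap of arm $i$ |

Table 1: Notation for one round

## 2 The Fixed Budget Case

Algorithm 1 restates SRank. Each round labels the active arms according to their empirical order, and makes the labels with the largest empirical gaps permanent. Cluster $j$ has $b_j-b_{j-1}$ free places, so $0=b_0\le\dots\le b_k=|A|$. Ties are broken arbitrarily, and an average of no samples is taken to be $0$.

---

**Algorithm 1:** $\mathtt{SRank}(I,\mathbf m,T,R)$, from [8]

Let $n_r=\lfloor n^{1-r/R}\rfloor$ and $T_{r+1}=\lfloor n^{r/R}T/(nR)\rfloor$ for $0\le r<R$, and let $n_R=0$. Start with $A=I$ and all $C_j$ empty. For $r=0,\dots,R-1$:

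1. Bring every arm of $A$ up to a total of $T_{r+1}$ pulls, and compute the $x_i$ and $b_j$.
2. Sort $A$ by decreasing $x_i$. Give each arm $i$ in positions $b_{j-1}+1,\dots,b_j$ the *label* $j$ and the *empirical gap*
$$g_i=\min\{x_{[b_{j-1}]}-x_i,\; x_i-x_{[b_j+1]}\}.$$
3. Remove from $A$ the $n_r-n_{r+1}$ arms with the largest $g_i$, and place each in the cluster named by its label.

Return $C_1,\dots,C_k$.

---

(Line 6 of the listing in [8] writes $T_r$ for the sample size in round $r$. The number of pulls made by then, and the one used in their analysis, is $T_{r+1}$.)

**Theorem 1.** *Let $R\ge1$ and $z=T/(n^{1/R}RH)$. SRank uses at most $T$ pulls and $R$ rounds, and its error probability $p$ satisfies*
$$p\le 2n^2R\,e^{-z/4}\qquad\text{and}\qquad p\le 2nR\,e^{-z/8}.$$

The second bound implies Theorem 2 of [8], which asserts $p\le 2nR\,e^{-z/256}$.

We begin with the good event. Draw an infinite sequence of samples for every arm in advance, and let $x_i(s)$ be the average of the first $s$ samples of arm $i$. For $t>0$ define
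$$\mathcal E(s,t)\triangleq\Big\{\forall \ell,i\in I:\ \big|(x_\ell(s)-x_i(s))-(\theta_\ell-\theta_i)\big|<t\Big\}.$$

**Claim 2.** *The event $\mathcal E(s,t)$ fails with probability at most $n^2e^{-st^2}$.*

*Proof.* This is trivial for $s=0$. Otherwise, for $\ell\ne i$, the quantity $s(x_\ell(s)-x_i(s))$ is a sum of $2s$ independent variables, each confined to an interval of length $1$. By Hoeffding's inequality (Lemma 5), it exceeds its mean by $st$ or more with probability at most $e^{-st^2}$. A union bound over ordered pairs covers both signs. $\square$

The next lemma is deterministic and concerns a single round.

**Lemma 3.** *Suppose that all placements so far are correct, that every active arm has been pulled $s$ times, and that $\mathcal E(s,t)$ holds. Then for every $i\in A$,*
$$\Delta_i\ge2t\quad\Longrightarrow\quad g_i>t\quad\Longrightarrow\quad\text{the label of $i$ is correct}.$$

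*Proof.* For $\ell,i\in A$, say that $\ell$ *beats* $i$ if $x_\ell-x_i>t$. The event $\mathcal E(s,t)$ gives
$$\theta_\ell-\theta_i\ge2t\quad\Longrightarrow\quad \ell\text{ beats }i\quad\Longrightarrow\quad\theta_\ell>\theta_i.\tag{1}$$

Arm $i$ has label $j$ and $g_i>t$ if and only if
$$\text{at least $b_{j-1}$ arms beat $i$, and $i$ beats at least $|A|-b_j$ arms.}\tag{2}$$
Indeed, (2) restates the inequalities $x_{[b_{j-1}]}-x_i>t$ and $x_i-x_{[b_j+1]}>t$, and it forces $i$ into one of the positions $b_{j-1}+1,\dots,b_j$.

Since the earlier placements are correct, exactly $b_{j-1}$ active arms belong to clusters better than $C_j^\star$, and exactly $|A|-b_j$ belong to worse ones.

Suppose that $i\in C_j^\star$ and $\Delta_i\ge2t$. By (1), all active arms of better clusters beat $i$, and $i$ beats all active arms of worse clusters. So (2) holds, and $g_i>t$.

Suppose that $i$ has label $j$ and $g_i>t$. By (2) and (1), at least $b_{j-1}$ active arms have mean above $\theta_i$, and at least $|A|-b_j$ have mean below it. So when $A$ is sorted by true mean, $i$ lies in one of the positions $b_{j-1}+1,\dots,b_j$. These positions hold the active arms of $C_j^\star$. $\square$

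*Proof of Theorem 1.* There are $R$ rounds. Round $r$ has $n_r$ active arms, so it uses at most $n_rT_{r+1}\le T/R$ pulls.

Choose the margin
$$t_r\triangleq\frac12\sqrt{\frac{n_{r+1}+1}{H}},$$
and assume that $\mathcal E(T_{r+1},t_r)$ holds for all $0\le r<R$. Consider a round $r$ before which no mistake was made. An arm with $\Delta_i<2t_r$ contributes more than $H/(n_{r+1}+1)$ to $H$, so there are at most $n_{r+1}$ such arms. By the first implication of Lemma 3, at least $n_r-n_{r+1}$ active arms have $g_i>t_r$. Hence the $n_r-n_{r+1}$ largest empirical gaps all exceed $t_r$. By the second implication, every arm placed in this round is placed correctly. By induction, and since $n_R=0$, the output is correct.

It remains to bound the probability that one of the events fails. We have $T_{r+1}+1\ge n^{r/R}T/(nR)$ and $n_{r+1}+1\ge n^{1-(r+1)/R}$, including in the last round. Multiplying gives $(T_{r+1}+1)\,t_r^2\ge z/4$. Also $t_r^2\le1/4$, because $n_{r+1}+1\le n\le H$. Claim 2 now yields
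$$p\le\sum_{r=0}^{R-1}n^2e^{-T_{r+1}t_r^2}\le n^2R\,e^{(1-z)/4}\le2n^2R\,e^{-z/4}.$$
Finally $p\le1$, so $p\le\sqrt p\le 2nR\,e^{-z/8}$. $\square$

## 3 The Fixed Confidence Case

For SRank the margin exists only in the analysis. BRank (Algorithm 2) uses an explicit margin, which it halves after each round. We round its sample sizes up to integers.

---

**Algorithm 2:** $\mathtt{BRank}(I,\mathbf m,\delta)$, from [8]

Let $\epsilon_r=2^{-(r+1)}$ and $S_r=\lceil 8\epsilon_r^{-2}\log(4n(r+1)^2/\delta)\rceil$. Start with $A=I$ and all $C_j$ empty. For $r=0,1,\dots$, until $A$ is empty:

1. Bring every arm of $A$ up to a total of $S_r$ pulls, and compute the $x_i$ and $b_j$.
2. Simultaneously for all $j$, move from $A$ to $C_j$ every arm $i$ with $x_{[b_{j-1}]}-x_i>\epsilon_r$ and $x_i-x_{[b_j+1]}>\epsilon_r$.

Return $C_1,\dots,C_k$.

---

The test in Step 2 is condition (2) with $t=\epsilon_r$. Thus, with labels and empirical gaps defined as in Algorithm 1, BRank places exactly the arms with $g_i>\epsilon_r$, each according to its label. Lemma 3 therefore applies and gives Theorem 5 of [8], which we state next. The calculation is in Appendix B.

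**Theorem 4.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, BRank returns the correct clusters after at most $1+\lceil\log\max_i(1/\Delta_i)\rceil$ rounds and $O\big(H\log(\frac n\delta\log H)\big)$ pulls.*

## 4 Conclusion

Both upper bounds of Karpov and Zhang follow from reading a large empirical gap as a count of pairwise wins and losses. Arms with a large true gap reach the required counts, and arms that reach them are labeled correctly. The lower bounds of [8], which are reductions from results on collaborative learning, are not revisited here. We do not know the best constant in the exponent of Theorem 1.

# Appendix

## A Probability Tools

**Lemma 5** (Hoeffding's Inequality [12, Theorem 2]). *Let $Y$ be a sum of $N\ge1$ independent random variables, each taking values in an interval of length $1$. For every $u>0$,*
$$\Pr[Y-\mathbb E Y\ge u]\le e^{-2u^2/N}.$$

## B Proof of Theorem 4

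By Claim 2, the probability that $\mathcal E(S_r,\epsilon_r)$ fails for some $r\ge 0$ is at most
$$\sum_{r\ge0}n^2e^{-S_r\epsilon_r^2}\le\sum_{r\ge0}n^2\left(\frac{\delta}{4n(r+1)^2}\right)^{2}\le\sum_{r\ge0}\frac{\delta}{4(r+1)^2}<\delta.$$

Assume that all these events hold. The second implication of Lemma 3 shows, by induction on the rounds, that every placement is correct. By the first implication, arm $i$ is placed no later than round $r_i=\lceil\log(1/\Delta_i)\rceil$, since $2\epsilon_{r_i}\le\Delta_i$. This gives the bound on the number of rounds.

We have $\epsilon_{r_i}>\Delta_i/4$ and $r_i+1\le2+\frac12\log H\le3\log H$. The number of pulls is therefore at most
$$\sum_{i\in I}S_{r_i}\le n+128\,H\log\frac{36\,n\log^2H}{\delta}=O\Big(H\log\Big(\frac n\delta\log H\Big)\Big).\qquad\square$$
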